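\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eff}[1]{\langle\!\langle #1\rangle\!\rangle}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of the Dynamical Equations\\ of Dense Associative Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dense associative memory of order $n\ge3$ stores on the order of $N^{n-1}$ patterns in $N$ binary units. Mimura, Takeuchi, Sumikawa, Kabashima and Coolen found that its recall dynamics reduces, as $N\to\infty$, to a single unit driven by Gaussian noise and a retarded self-interaction. They obtained this from a formal saddle-point evaluation of a generating functional. We give a short and complete proof. We bound the density of the crosstalk along a fixed path and complete a square. This shows that the law of the network is at most $e^{o(N)}$ times a mixture of product measures, and Chernoff's bound finishes the argument. No conjugate order parameters, saddle-point equations or self-averaging assumption are needed. The proof covers binary patterns, the sign update, every $n\ge3$, every loading rate and every finite number of steps.
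\end{abstract}

%--------------------------------------------------
\section{Introduction}

\subsection{Background}
Dense associative memory \citep{Krotov2016} replaces the quadratic energy of the Hopfield model \citep{Hopfield1982} by a polynomial of degree $n$. Its recall dynamics is hard to analyze because every update reuses the same patterns, so that the state becomes correlated with the crosstalk acting on it. \citet{Mimura2025} treated this correlation by generating functional analysis (GFA). Their main result, Proposition~1 of that paper, expresses the overlap, the correlation function and the response function through an effective single-unit process.

Their derivation introduces five families of order parameters and five conjugate families. It then solves the ten families of saddle-point equations, using normalization and causality to select a solution. Self-averaging and the dominance of that saddle point are assumed. In this paper we avoid the saddle-point problem altogether. To show that atypical paths are unlikely, an \emph{upper bound} on their probability is enough, and in an upper bound the conjugate field may simply be chosen.

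\subsection{Contributions}
\begin{itemize}
\item A simpler argument. -- The dynamical equations follow from one density bound (Lemma~\ref{lem:density}) and one algebraic identity, (\ref{eq:square}), by induction on time.
\item A rigorous result. -- All error terms are controlled with textbook tools. Self-averaging is proved, as is the fact that no other pattern acquires a macroscopic overlap.
\item Well-posedness. -- The effective equations have exactly one solution, and its noise covariance is nondegenerate.
\end{itemize}

\subsection{Related Works}
Path sums for zero-temperature parallel dynamics go back to \citet{Gardner1987}. Besides \citet{Mimura2025}, the closest works are the cavity calculation of \citet{Clark2025} for graded units and the path-integral calculation of \citet{Sumikawa2026} for the model without diagonal terms. These derivations are formal, and we know of no earlier rigorous proof. Recent general theorems on dynamical mean-field theory \citep{Dandi2026,Bosch2026} concern random matrices of proportional dimensions and Lipschitz or smooth updates, so they do not cover this model.

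We borrow several ideas. The second-order expansion for a single pattern, split into equal and distinct sites, is that of \citet{Mimura2025}. \citet{Clark2025} and \citet{Sumikawa2026} evaluate the resulting kernels as Gaussian moments, and the latter also use the standard formula (\ref{eq:G}) for the response. Comparing a disorder-averaged path law with that of independent units is the method of \citet{BenArous1995}, adapted to discrete-time networks by \citet{Moynot2002}. \citet{Dembo2021} treat independent non-Gaussian couplings through a density ratio of size $e^{o(N)}$. Fourier inversion after an exponential tilt is classical \citep{Daniels1954}. An induction that adds one Gaussian innovation per step, up to a finite-rank correction, appears in \citet{Bolthausen2014}.

%--------------------------------------------------
\section{Preliminaries}

\subsection{Notations}
Subscripts $i,j$ label units, superscripts $r,s,t$ label times, and a superscript on $\xi$ labels a pattern. For an array $x=(x_i^s)$, we write $x^s\in\mathbb{R}^N$ for a time slice and $x_i$ for the column vector of values at unit $i$. The average over units is $\av{x}=N^{-1}\sum_i x_i$; for example, $\av{x^ry^s}=N^{-1}\sum_ix_i^ry_i^s$. The Euclidean norm of a vector, array or matrix is $|\cdot|$, and $\varphi$ is the standard normal density. Throughout, $p=n-1\ge2$.

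For standard normal variables $g,g'$ with correlation $c$, Wick's formula gives
\begin{equation}
\rho_\ell(c):=\E(gg')^\ell=\sum_{k=0}^{\ell}A(\ell,k)c^k,
\qquad A(\ell,k)=\binom{\ell}{k}^2k!\,B(\ell-k)^2,
\end{equation}
where $B(m)=\one_{m\text{ even}}\,(m-1)!!$ and $B(0)=1$. Besides the central limit theorem, we use three standard facts.
\begin{itemize}
\item (Hoeffding) For independent uniform signs $\xi_j$, $\Prob(|\sum_jc_j\xi_j|>x|c|)\le2e^{-x^2/2}$.
\item (Schur) An entrywise product of positive definite matrices is positive definite.
\item (Weyl) If two symmetric matrices differ by a matrix of rank at most $k$, then the $(j+k)$-th smallest eigenvalue of one is at least the $j$-th smallest eigenvalue of the other.
\end{itemize}

\subsection{Dense Associative Memory}
The patterns $\xi^1,\dots,\xi^M$ are independent and uniform on $\{\pm1\}^N$, with $M/N^p\to\alpha_n\in(0,\infty)$. The pattern to be recalled is $\xi^1$. The pairs $(\xi_i^1,h_i^0)\in\{\pm1\}^2$ are i.i.d.\ with a given law and are independent of the other patterns. All units are updated in parallel by
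\begin{equation}
h_i^{t+1}=\sgn(u_i^t),\qquad
u_i^t=\sum_{\mu=1}^M n\,\xi_i^\mu\Bigl(\frac1N\sum_{j\ne i}\xi_j^\mu h_j^t\Bigr)^{p}+\theta_i^t,
\label{eq:model}
\end{equation}
where $\sgn(0)=1$. The external field $\theta_i^t$ is additive, as in the generating functional and the main result of \citet{Mimura2025}. The overlap, correlation function and response function are
\begin{equation}
m_N^t=\av{\xi^1h^t},\qquad C_N^{ts}=\av{h^th^s},\qquad
G_N^{ts}=\frac1N\sum_{i=1}^N\frac{\partial\,\E h_i^t}{\partial\theta_i^s}.
\end{equation}

The last definition needs a convention. At finite $N$, the expectation $\E h_i^t$ takes finitely many values as deterministic fields vary, so its pointwise derivative is zero wherever it exists. We therefore average over a narrow Gaussian window, setting
\begin{equation}
\theta_i^t=\theta^t+\tau\eta_i^t
\end{equation}
with constants $\theta^t\in\mathbb{R}$, $\tau\ge0$ and independent standard normal $\eta_i^t$. For $\tau>0$, the derivative with respect to a shift of the single field $\theta_i^s$ exists. Differentiating the Gaussian density gives
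\begin{equation}
G_N^{ts}=\tau^{-1}\,\E\av{\eta^sh^t}.
\label{eq:GN}
\end{equation}
This is the usual measurement of a response by a weak random field \citep{Barrat1998}. The model of \citet{Mimura2025} is the case $\tau=0$. We treat its overlap and correlation function directly, and its response function is $\lim_{\tau\downarrow0}\lim_{N\to\infty}G_N$.

\subsection{Outline of the Proof}
Along a path fixed in advance, the crosstalk is a sum of independent vectors, one for each pattern, and we can bound its density. When the network follows that path, its true crosstalk equals this sum. The bound therefore applies to the joint law of the true path and the true crosstalk. We then show that the bound factorizes over units, which reduces the sum over all paths to a single-unit calculation.

%--------------------------------------------------
\section{Analysis}

\subsection{Crosstalk along a Fixed Path}
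Fix $t\ge0$, let time indices run over $0,\dots,t$, and put $d=N(t+1)$. Let $\varepsilon_N\to0$ with $\varepsilon_N\ge N^{-1/4}$. Let $\delta=1/\log N$, and let $z=(z_i^s)$ be a standard normal array independent of everything else.

\begin{definition}
For a deterministic path $\sigma\in\{\pm1\}^d$, the \emph{recorded crosstalk} is
\begin{equation}
y(\sigma)=\sum_{\mu=2}^MX(\xi^\mu)+\delta z,\qquad
X_i^s(\xi)=n\,\xi_i\Bigl(\frac1N\sum_{j\ne i}\xi_j\sigma_j^s\Bigr)^p .
\end{equation}
Let $S_\mu$ be the event $\max_s|\av{\xi^\mu\sigma^s}|\le\varepsilon_N$. Define the continuous function $f_\sigma$ by
\[
\Prob\bigl(y(\sigma)\in dy,\ S_2\cap\dots\cap S_M\bigm|\xi^2\bigr)=f_\sigma(y)\,dy .
\]
\end{definition}

The term $\delta z$ only provides a density and never enters the dynamics. We condition on $\xi^2$ so that we can later follow the overlap with one non-recalled pattern.

\subsection{Density Bound}
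Given a positive definite matrix $C$ with unit diagonal, define
\begin{equation}
R^{rs}=n^2\alpha_n\,\rho_{n-1}(C^{rs}),\qquad
D^{rs}=n^2(n-1)^2\alpha_n\,\rho_{n-2}(C^{rs}).
\label{eq:RD}
\end{equation}
The polynomial $\rho_{n-1}$ is nonconstant with nonnegative coefficients, so $R$ is positive definite by Schur's theorem.

\begin{lemma}\label{lem:density}
Fix $c_0>0$. Suppose that $\max_{r,s}|\av{\sigma^r\sigma^s}-C^{rs}|\le\varepsilon_N$ and that $\lambda\in\mathbb{R}^d$ satisfies $|\lambda|\le c_0\sqrt N$. Put $K^{rs}=\av{\sigma^r\lambda^s}$. Then
\begin{equation}
f_\sigma(y)\le\det(2\pi R)^{-N/2}
\exp\Bigl[-\lambda\cdot y+\frac12\sum_i\lambda_i^\top R\lambda_i
+\frac N2\sum_{r,s}D^{rs}K^{rs}K^{sr}+o(N)\Bigr],
\label{eq:density}
\end{equation}
where $o(N)$ is uniform in $\sigma$, $\lambda$, $y$ and $\xi^2$.
\end{lemma}

The proof is in Appendix~\ref{app:density}. Because the bound is uniform, $\lambda$ may be chosen as a function of $\sigma$ and $y$.

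The retarded self-interaction appears on completing the square. Let $G$ be strictly lower triangular, and let $\Gamma=D\circ G$ be the entrywise product. Since $D$ is symmetric and $G^{rs}G^{sr}=0$, the exponent in (\ref{eq:density}), without its error term, equals
\begin{equation}
\sum_i\Bigl[-\lambda_i^\top(y_i-\Gamma\sigma_i)+\frac12\lambda_i^\top R\lambda_i\Bigr]
+\frac N2\sum_{r,s}D^{rs}(K-G)^{rs}(K-G)^{sr}.
\label{eq:square}
\end{equation}
The minimum of the first sum over $\lambda$ is the exponent of independent Gaussian vectors $y_i$ with mean $\Gamma\sigma_i$ and covariance $R$. The second sum is quadratic in $K-G$, and the induction will control it when $G$ is the response function.

%--------------------------------------------------
\section{Main Results}
At $\tau=0$, the equations below are those of Proposition~1 of \citet{Mimura2025}.

\begin{proposition}\label{prop:main}
Fix $n\ge3$, $\alpha_n>0$, an initial law, a final time $T$, fields $\theta^t$ and $\tau\ge0$. Let $\eff{\cdot}$ denote expectation for the effective process
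\begin{equation}
h^{t+1}=\sgn\bigl(\xi\,n(m^t)^{n-1}+(\Gamma h)^t+v^t+\theta^t+\tau\eta^t\bigr).
\label{eq:effective}
\end{equation}
Here $(\xi,h^0)$ has the initial law, $\eta\sim\mathcal N(0,I)$, $v\sim\mathcal N(0,R)$, and these three are independent. The matrices $R$ and $D$ are given by (\ref{eq:RD}), $\Gamma=D\circ G$, and
\begin{equation}
m^t=\eff{\xi h^t},\qquad C^{ts}=\eff{h^th^s},\qquad
G^{ts}=\one_{t>s}\frac{\partial\eff{h^t}}{\partial\theta^s},
\label{eq:closure}
\end{equation}
where the derivative is taken at fixed $m$, $R$ and $\Gamma$. Then, for times up to $T$:
\begin{enumerate}
\item[(i)] These equations have a unique solution $(m,C,G)$, and it is continuous in $\tau\ge0$.
\item[(ii)] For every $\tau\ge0$ and every bounded measurable $F$,
\[
\frac1N\sum_{i=1}^NF(\xi_i^1,\eta_i,h_i)\longrightarrow\eff{F(\xi,\eta,h)}
\]
in probability and in mean. In particular, $m_N\to m$ and $C_N\to C$.
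\item[(iii)] For every $\tau>0$, $G_N\to G$. Moreover, $\lim_{\tau\downarrow0}\lim_{N\to\infty}G_N$ is the matrix $G$ at $\tau=0$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:main}.

%--------------------------------------------------
\section{Discussion}

\subsection{The Role of the Interaction Order}
The assumption $n\ge3$ is needed only for Lemma~\ref{lem:density}. One pattern contributes about $N^{-(n-2)/2}$ to $\lambda\cdot y$. The cubic Taylor remainders of all patterns thus add up to $N^{(4-n)/2}$, apart from logarithms, and this is $o(N)$ exactly when $n>2$. For $n=2$ all orders contribute, in keeping with the different equations of the Hopfield model.

\subsection{Connection to Related Analyses}
The array $\lambda$ plays the part of the conjugate field $\hat u$ of GFA, and the quadratic terms in (\ref{eq:density}) correspond to the noise term of \citet{Mimura2025}. GFA has to evaluate an oscillatory integral, which is why it needs order parameters, their conjugates and a dominant saddle point. We only bound that integral by the integral of its modulus. Since the law of the network has total mass one, no matching lower bound is required.

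The cavity method \citep{Clark2025} instead expands the trajectory in the effect of one added unit and one added pattern. In the setting where it has been made rigorous, it rests on bounds for derivatives of the trajectory of all orders \citep{Dandi2026}. Our proof never differentiates the trajectory or compares two trajectories. The discontinuity of the sign function is therefore harmless: we only use that the effective field has a bounded density.

%--------------------------------------------------
\section{Conclusion}
The dynamical equations of dense associative memory follow from a density bound along fixed paths, a completed square and Chernoff's bound. The argument applies to the binary network itself and also establishes self-averaging. Like the original result, it takes $N\to\infty$ at a fixed number of steps. It does not address times that grow with $N$.

%--------------------------------------------------
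\appendix
\section*{Appendices}

\section{Proof of Lemma~\ref{lem:density}}\label{app:density}
Let $\xi$ be one random pattern, and put $X=X(\xi)$ and $x^s=\sqrt N\av{\xi\sigma^s}$. Then $\E X=0$ and
\begin{equation}
X_i^s=nN^{-p/2}\,\xi_i\bigl(x^s-\xi_i\sigma_i^s/\sqrt N\bigr)^p .
\label{eq:X}
\end{equation}

\paragraph{Covariance.}
Let $\tilde x^s$ be the sum $x^s$ with the terms of units $i$ and $j$ omitted, where possibly $i=j$. The central limit theorem and Hoeffding's inequality give $\E(\tilde x^r\tilde x^s)^\ell\to\rho_\ell(C^{rs})$. This holds along every admissible sequence of $(\sigma,i,j)$, and hence uniformly. For $i=j$ we obtain $M\,\E X_i^rX_i^s=R^{rs}+o(1)$. For $i\ne j$, averaging first over $\xi_i$ and $\xi_j$ gives
\begin{align*}
M\,\E X_i^rX_j^s
&=\frac{n^2M}{N^p}\,\E\Bigl[\xi_j\Bigl(\tilde x^r+\frac{\xi_j\sigma_j^r}{\sqrt N}\Bigr)^p\,
\xi_i\Bigl(\tilde x^s+\frac{\xi_i\sigma_i^s}{\sqrt N}\Bigr)^p\Bigr]\\
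&=\frac{n^2M}{N^p}\,\frac{p^2\sigma_j^r\sigma_i^s}{N}\,\E(\tilde x^r\tilde x^s)^{p-1}+O(N^{-2})
=\frac{D^{rs}\sigma_j^r\sigma_i^s+o(1)}N .
\end{align*}
Therefore
\[
\Sigma:=(M-2)\,\E XX^\top+\delta^2I=I_N\otimes R+V+\Delta,
\qquad V_{ij}^{rs}=D^{rs}\sigma_j^r\sigma_i^s/N,
\]
where the symmetric matrix $\Delta$ has absolute row sums $o(1)$, and so has operator norm $o(1)$. The matrix $V$ is symmetric of rank at most $k=(t+1)^2$. Bound the $k$ smallest eigenvalues of $\Sigma$ from below by $\delta^2$, and the others by Weyl's inequality. Since $\delta^{2k}=e^{-o(N)}$, we obtain
\begin{equation}
\det\Sigma\ge(\det R)^Ne^{-o(N)},\qquad
\lambda^\top\Sigma\lambda=\sum_i\lambda_i^\top R\lambda_i+N\sum_{r,s}D^{rs}K^{rs}K^{sr}+o(N).
\label{eq:Sigma}
\end{equation}

\paragraph{Expansion for one pattern.}
For any nonzero $\lambda\in\mathbb{R}^d$, put $Y=1+\max_s|x^s|$ and $Y'=1+\max_s|\lambda^s\cdot\xi|/|\lambda|$. Both have uniformly Gaussian tails by Hoeffding's inequality. The power in (\ref{eq:X}) equals $(x^s)^p+O(Y^{p-1}/\sqrt N)$, and $\sum_i|\lambda_i^s|\le\sqrt N|\lambda|$. Hence
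\begin{equation}
|\lambda\cdot X|\le O(1)\,N^{-p/2}|\lambda|\,Y^pY'.
\label{eq:size}
\end{equation}
Let $S$ be the event $\max_s|x^s|\le\varepsilon_N\sqrt N$, so that $\Prob(S^c)=O(e^{-\sqrt N/2})$. On $S$ we have $Y\le2\varepsilon_N\sqrt N$. For $|\lambda|\le c_0\sqrt N$, (\ref{eq:size}) then gives $|\lambda\cdot X|\le O(\varepsilon_N^{p-1})YY'$ on $S$. Since $\varepsilon_N^{p-1}\to0$, it follows that $\E[e^{2|\lambda\cdot X|}\one_S]=O(1)$.

Now let $\omega\in\mathbb{R}^d$ satisfy $|\omega|\le\Omega:=\sqrt N\log^2N$, and put $W=(\lambda+\mathrm i\omega)\cdot X$. By (\ref{eq:size}), applied to $\lambda$ and to $\omega$, every fixed $L^q$ norm of $W$ is $O(\gamma)$, where $\gamma=N^{-(p-1)/2}\log^2N\to0$. The bound $|e^W-1-W-W^2/2|\le|W|^3e^{|\lambda\cdot X|}$ and the Cauchy--Schwarz inequality give
\[
\E[e^W\one_S]=1+\tfrac12\E W^2+O(\gamma^3)+O\bigl(\Prob(S^c)^{1/2}\bigr)
=1+\tfrac12\E W^2+O(\gamma^3).
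\]
Because $p\ge2$, we have $M\gamma^3=O(N^{(3-p)/2}\log^6N)=o(N)$. Taking logarithms, we conclude that
\begin{equation}
\bigl|\E[e^W\one_S]\bigr|^{M-2}
\le\exp\Bigl[\frac{M-2}2\bigl(\E(\lambda\cdot X)^2-\E(\omega\cdot X)^2\bigr)+o(N)\Bigr].
\label{eq:onepattern}
\end{equation}

\paragraph{Fourier inversion.}
The transform $\Phi(\omega)=\int e^{(\lambda+\mathrm i\omega)\cdot y}f_\sigma(y)\,dy$ is a product of three factors. Patterns $3,\dots,M$ contribute $\E[e^W\one_S]^{M-2}$. The term $\delta z$ contributes a factor of modulus $e^{\delta^2(|\lambda|^2-|\omega|^2)/2}$. Pattern $2$ contributes a factor of modulus at most $e^{o(N)}$, since all entries of $X(\xi^2)$ are $O(\varepsilon_N^p)$ on $S_2$. Thus
\[
|\Phi(\omega)|\le e^{\lambda^\top\Sigma\lambda/2+o(N)}\times
\begin{cases}
e^{-\omega^\top\Sigma\omega/2},&|\omega|\le\Omega,\\
e^{-\delta^2|\omega|^2/2},&|\omega|>\Omega.
\end{cases}
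\]
The second case uses $|e^W|=e^{\lambda\cdot X}$ and (\ref{eq:onepattern}) at $\omega=0$. The function $e^{\lambda\cdot y}f_\sigma(y)$ is a finite combination of Gaussian densities, so Fourier inversion applies and gives
\[
e^{\lambda\cdot y}f_\sigma(y)\le\int\frac{|\Phi(\omega)|\,d\omega}{(2\pi)^d}
\le e^{\lambda^\top\Sigma\lambda/2+o(N)}
\Bigl[\det(2\pi\Sigma)^{-1/2}+e^{-\delta^2\Omega^2/4}(\pi\delta^2)^{-d/2}\Bigr].
\]
The last term is $\exp[-\frac14N\log^2N+O(N\log\log N)]$, which is negligible compared with $\det(2\pi R)^{-N/2}$. Substituting (\ref{eq:Sigma}) proves the lemma. \qed

%--------------------------------------------------
\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

\subsection{The Effective Process}
We construct the solution forward in time. Suppose that $h^0,\dots,h^t$ have been constructed, with $(v^0,\dots,v^{t-1})$ nondegenerate. Given $(\xi,h^0,\eta)$, every sign sequence $(h^1,\dots,h^t)$ then has positive probability. No nontrivial linear combination of $h^0,\dots,h^t$ can therefore vanish almost surely. Hence $C$, and with it $R$, is positive definite on the indices $0,\dots,t$.

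Write $R=LL^\top$, with $L$ lower triangular with positive diagonal, and $v=Lw$, with $w$ standard normal. This adds one row to $L$ and one independent variable $w^t$ to the previous stage. Shifting $\theta^s$ has the same effect as shifting $v^s$. Differentiating the density of $v$ therefore gives, on the indices $0,\dots,t$,
\begin{equation}
G=\eff{h\,(R^{-1}v)^\top}=\eff{h\,w^\top}L^{-1}.
\label{eq:G}
\end{equation}
This includes the zero entries with $s\ge r$, since $h^r$ does not involve $\theta^s$ in that case. Now $m^t$ and row $t$ of $\Gamma$ are determined, and (\ref{eq:effective}) defines $h^{t+1}$. Every step was forced, so the solution exists and is unique.

For continuity, use the same $(\xi,h^0,\eta,w)$ for all $\tau$. If $h^0,\dots,h^t$ are almost surely continuous at $\tau_0$, then $m$, $C$, $L$ and $G$ up to time $t$ are continuous there, by dominated convergence and (\ref{eq:G}). The argument of the sign in (\ref{eq:effective}) is almost surely nonzero, so $h^{t+1}$ is almost surely continuous at $\tau_0$ as well. This proves (i).

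\subsection{Convergence of the Network}
Give unit $i$ the label $a_i=(\xi_i^1,\xi_i^2,h_i^0,\eta_i)$. The labels are i.i.d. Give the effective process a label $a$ of the same law, with $\xi^1=\xi$ and an independent, unused sign $\xi^2$. The effective process is then $h^{s+1}=\sgn U^s(a,h,w)$, where
\[
U^s(a,\sigma,w)=\xi^1n(m^s)^p+(\Gamma\sigma+Lw)^s+\theta^s+\tau\eta^s .
\]
Note that $U^s$ depends only on $a$, on $\sigma^0,\dots,\sigma^{s-1}$ and on $w^0,\dots,w^s$. For the network, let $y=y(h)$ be the recorded crosstalk along the true path, and define $w_i$ by
\begin{equation}
y_i=\Gamma h_i+Lw_i .
\label{eq:w}
\end{equation}
Both matrices are lower triangular, so $w_i^s$ does not depend on the time horizon. We prove the following two statements by induction on $t$, with limits in probability.
\begin{itemize}
\item[$(\mathrm A_t)$] $\av{F}\to\eff{F}$ for every measurable $F(a,h^0,\dots,h^t,w^0,\dots,w^{t-1})$ with $|F|\le O(1+|w|)$.
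\item[$(\mathrm B_t)$] $\max_{\mu\ge2}\max_{s\le t}|\av{\xi^\mu h^s}|\to0$.
\end{itemize}
Statement $(\mathrm A_0)$ is the law of large numbers. Statement $(\mathrm B_0)$ follows from Hoeffding's inequality and a union bound. Assume now $(\mathrm A_t)$ and $(\mathrm B_t)$, and restrict $y$, $w$ and all matrices to the times $0,\dots,t$.

\paragraph{Step 1: a typical event.}
By (\ref{eq:model}) and (\ref{eq:w}),
\[
\max_i|u_i^s-U^s(a_i,h_i,w_i)|\le O\bigl(|m_N^s-m^s|+N^{-1}\bigr)+\delta\max_i|z_i^s| .
\]
For $s\le t$ this tends to zero in probability, because $\max_i|z_i^s|$ is of order $\sqrt{\log N}$. We can thus choose a deterministic $\varepsilon_N\to0$, with $\varepsilon_N\ge N^{-1/4}$, so that the following hold with probability tending to one:
\begin{itemize}
\item[(E1)] $\av{h^rh^s}$ for $r,s\le t$, and $\av{h^rw^s}$ for $r\le t$, $s<t$, are within $\varepsilon_N$ of their limits;
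\item[(E2)] $|\av{\xi^\mu h^s}|\le\varepsilon_N$ for all $\mu\ge2$ and $s\le t$;
\item[(E3)] $h_i^{s+1}U^s(a_i,h_i,w_i)\ge-\varepsilon_N$ for all $i$ and $s\le t$.
\end{itemize}
Condition on the labels, and fix a path $\sigma=(\sigma^0,\dots,\sigma^{t+1})$ with $\sigma^0=h^0$. Let $y(\sigma)$ and $f_\sigma$ refer to its slices $0,\dots,t$. On the event $h=\sigma$ we have $y=y(\sigma)$, and (E2) is the event $S_2\cap\dots\cap S_M$. For fixed $\sigma$, these depend on the labels only through $\xi^2$. Consequently
\begin{equation}
\Prob\bigl(h=\sigma,\ y\in dy,\ \text{(E1)--(E3)}\bigm|a\bigr)
\le\one\bigl[(a,\sigma,y)\text{ satisfies (E1), (E3)}\bigr]\,f_\sigma(y)\,dy .
\label{eq:freeze}
\end{equation}
By (E1), Lemma~\ref{lem:density} applies wherever the indicator is nonzero.

First take $\lambda=\sqrt N\,y/|y|$, which gives $f_\sigma(y)\le e^{O(N)-\sqrt N|y|}$. There are $2^d$ paths, and $\sqrt N|y|\ge\sum_{i,s}|y_i^s|/\sqrt{t+1}$. The total mass of (\ref{eq:freeze}) on $|y|>c_1\sqrt N$ is therefore at most $e^{O(N)-c_1N/2}$, with $O(N)$ independent of $c_1$. Fix $c_1$ large, and let $\mathcal E$ be the event that (E1)--(E3) hold and $|y|\le c_1\sqrt N$. Then $\Prob(\mathcal E)\to1$, and $\mathcal E$ is invariant under permutations of $\xi^2,\dots,\xi^M$.

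\paragraph{Step 2: factorization.}
Fix $c>0$ such that $\sum_{r,s}D^{rs}H^{rs}H^{sr}\le c\,|HL|^2$ for every matrix $H$. This is possible because $L$ is invertible. Take $(\sigma,y)$ satisfying (E1) and $|y|\le c_1\sqrt N$, write $y_i=\Gamma\sigma_i+Lw_i$, and choose
\[
\lambda_i=(L^\top)^{-1}\tilde w_i,\qquad
\tilde w^s=w^s\ \ (s<t),\qquad
\tilde w^t=\Lambda^{-1}w^t,\qquad
\Lambda=I_N+\frac cN\sum_{r\le t}\sigma^r(\sigma^r)^\top .
\]
Since $|\tilde w|\le|w|=O(\sqrt N)$, this $\lambda$ is admissible in Lemma~\ref{lem:density}. By (\ref{eq:G}),
\[
\bigl((K-G)L\bigr)^{rs}=\av{\sigma^r\tilde w^s}-\eff{h^rw^s}.
\]
For $s<t$ this has modulus at most $\varepsilon_N$, by (E1). For $s=t$ it equals $\av{\sigma^r\tilde w^t}$, because in the effective process $w^t$ is independent of $h^0,\dots,h^t$. Hence (\ref{eq:square}) is at most
\[
-\tilde w\cdot w+\frac12|\tilde w|^2+\frac{cN}2\sum_{r\le t}\av{\sigma^r\tilde w^t}^2+o(N)
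=-\frac12\sum_{s<t}|w^s|^2-\frac12(w^t)^\top\Lambda^{-1}w^t+o(N).
\]
We have $dy=(\det R)^{N/2}dw$. Also $\det\Lambda=O(1)$, since $\Lambda-I_N$ has bounded rank and norm. Finally, $\mathcal N(0,\Lambda)$ is the law of a standard normal vector plus $\sum_{r\le t}b_r\sigma^r$, for an independent $b\sim\mathcal N(0,\frac cNI_{t+1})$. Lemma~\ref{lem:density} therefore gives
\begin{equation}
f_\sigma(y)\,dy\le e^{o(N)}\,\E_b\prod_{i=1}^N\varphi_b(\sigma_i,w_i)\,dw_i,
\qquad
\varphi_b(\sigma,w)=\varphi\Bigl(w^t-\sum_{r\le t}b_r\sigma^r\Bigr)\prod_{s<t}\varphi(w^s).
\label{eq:product}
\end{equation}

\paragraph{Step 3: Chernoff's bound.}
Let $F$ be as in $(\mathrm A_{t+1})$, with $\eff F<0$. Define the single-unit quantity
\[
Z(\beta,b,\varepsilon)=\E_a\sum_{\sigma^1,\dots,\sigma^{t+1}=\pm1}\int_{\mathbb{R}^{t+1}}dw\;
\varphi_b(\sigma,w)\,e^{\beta F(a,\sigma,w)}
\prod_{s\le t}\one\bigl[\sigma^{s+1}U^s(a,\sigma,w)\ge-\varepsilon\bigr],
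\]
where $\sigma^0=h^0$. Insert (\ref{eq:product}) into (\ref{eq:freeze}) and drop every constraint except (E3). For each $b$, use $\one[\av F\ge0]\le\prod_ie^{\beta F(a_i,\sigma_i,w_i)}$ with any $\beta\ge0$. The sum over paths, the integral and the average over labels all factorize, so
\begin{equation}
\Prob(\mathcal E,\ \av F\ge0)\le e^{o(N)}\,\E_b\inf_{\beta\ge0}Z(\beta,b,\varepsilon_N)^N .
\label{eq:chernoff}
\end{equation}

At $b=0$ and $\varepsilon=0$, the indicators select exactly the effective path for almost every $w$. Thus $Z(\beta,0,0)=\eff{e^{\beta F}}$, which is less than $1$ for some small $\beta>0$. By dominated convergence, there are $b_0>0$ and $q<1$ such that $Z(\beta,b,\varepsilon_N)\le q$ for all $|b|\le b_0$ and all large $N$.

For $|b|>b_0$, take $\beta=0$. Summing over $\sigma^{t+1}$ gives $1+\one[|U^t|\le\varepsilon]$. As $U^t$ is affine in $w^t$ with slope $L^{tt}>0$, integrating over $w^t$ then gives at most $1+O(\varepsilon)$, uniformly in all other variables. Repeating this backward in time yields $Z(0,b,\varepsilon_N)^N\le e^{o(N)}$, uniformly in $b$. Moreover, $\Prob(|b|>b_0)$ is exponentially small in $N$.

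Both ranges of $b$ thus contribute exponentially little to (\ref{eq:chernoff}). For some $c_F>0$ and all large $N$,
\begin{equation}
\Prob(\mathcal E,\ \av F\ge0)\le e^{-c_FN}.
\label{eq:exp}
\end{equation}
For a general $F$ and any $\kappa>0$, applying (\ref{eq:exp}) to $\pm(F-\eff F)-\kappa$ proves $(\mathrm A_{t+1})$. Next, $\eff{\xi^2h^{t+1}}=0$, so (\ref{eq:exp}) also applies to $\pm\xi^2h^{t+1}-\kappa$. By the permutation invariance of $\mathcal E$, and because $M$ is polynomial in $N$,
\[
\Prob\Bigl(\mathcal E,\ \max_{\mu\ge2}|\av{\xi^\mu h^{t+1}}|\ge\kappa\Bigr)
\le M\,\Prob\bigl(\mathcal E,\ |\av{\xi^2h^{t+1}}|\ge\kappa\bigr)\longrightarrow0 .
\]
This proves $(\mathrm B_{t+1})$ and completes the induction. Part (ii) follows from $(\mathrm A_T)$, with convergence in mean because $F$ is bounded.

\subsection{The Response Function}
Let $\tau>0$. Apply (ii) to $\eta^sh^t\one[|\eta^s|\le k]$. The omitted part has mean absolute value $\E[|\eta^s|\one[|\eta^s|>k]]$, which does not depend on $N$ and vanishes as $k\to\infty$. By (\ref{eq:GN}),
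\[
G_N^{ts}\longrightarrow\tau^{-1}\eff{\eta^sh^t}=\frac{\partial\eff{h^t}}{\partial\theta^s}=G^{ts},
\]
where the middle equality comes from differentiating the density of $\eta^s$. Letting $\tau\downarrow0$ and using (i) proves (iii). \qed

\end{document}
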